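# The Minimax Regret of Continuum-Armed Bandits with a Fixed History

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits with a continuum of arms when the learner starts with noisy observations at an arbitrary fixed set of arms. The noise is Gaussian, and the horizon $n$ and the function class are known. We treat Lipschitz rewards on any compact metric space of diameter at most one, and Hölder and Matérn balls of any smoothness $\nu$ on $[0,1]^d$. For every history and horizon, the minimax regret equals $n\Delta_n$ up to a constant factor, with no logarithmic gap. Here $\Delta_n$ solves one explicit equation in the historic locations. When $\Delta_n\to0$ and the history is informative about every arm at this scale, the factor tends to one. We prove this for Lipschitz rewards on doubling spaces, and for Matérn balls if also $n\Delta_n^2\to\infty$. On the cube, constant worst-case regret requires order $n^{2+d/\nu}\log n$ historic observations, and a regular grid of that size suffices.

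## 1 Introduction

Shivaswamy and Joachims [1] asked how a bandit algorithm should use observations made before it starts. For finitely many arms with fixed gaps, they showed that logarithmically many observations give constant regret. They named lower bounds and a continuum of arms as open directions. Both matter in practice:

- A team tunes a training procedure, and its old runs cluster around the default settings.
- An earlier trial tested a few doses many times, and the new trial may use any dose.
- A retailer knows the demand over one range of prices and nothing outside it.

In these problems an observation also informs about nearby arms. The value of a history therefore depends on where it lies, and we determine this dependence.

Call a narrow peak of height $\Delta$ a *needle*. If the history can see a needle at a given place only at $z$ standard deviations, give that place weight $e^{-z^2/2}$. Let $\Psi(\Delta)$ be the total weight of well-separated places. In $n$ rounds one can test about $n\Delta^2$ places. We show that, for our three classes, the minimax regret per round is of the order of the height $\Delta_n$ at which $\Psi(\Delta)$ falls to $\max(1/2,n\Delta^2)$. Under the conditions of Corollary 3, it is asymptotically equal to $\Delta_n$.

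For finitely many arms, Cheung and Lyu [2] and Sentenac et al. [3] determine the minimax regret with history up to logarithmic factors. Bu et al. [4] and Chandak et al. [5] study parametric models. Xu et al. [6] and Banerjee et al. [7] use history on Lipschitz arm sets, but do not determine the minimax regret of a given history. Without history, the exponent of $n$ is known for Lipschitz [8], Hölder [9] and Matérn [10, 11] classes, and those upper bounds carry logarithmic factors. We know of no earlier matching bounds for nonparametric bandits with an arbitrary history, and of no earlier exact minimax constant for them.

Several of our tools come from elsewhere. Cone-shaped tests and truncated likelihood ratios come from sharp sup-norm estimation and testing [12, 13]. The duality between needles and linear estimators is Donoho's [14]. We also use norming sets [15], local polynomial bandits [9], reweighted barycentric spanners [16, 17] and the MOSS algorithm [18].

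## 2 Problem Definition and Notation

The arms form a set $\mathcal X$, and the mean reward is an unknown function $f$ in a known class $\mathcal F$. The history consists of known, nonrandom points $x_1,\dots,x_H\in\mathcal X$, with repetitions allowed, and observations $Y_i=f(x_i)+\xi_i$. In round $t\le n$ the algorithm plays $a_t$ and observes $f(a_t)$ plus noise. All noise variables are independent $\mathcal N(0,1)$, and $n$ is known. The minimax regret is
$$R_n^*=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F}\ \mathbf E\sum_{t=1}^n\big(\max_{\mathcal X} f-f(a_t)\big).$$

We consider three classes.

- **(L)** $\mathcal X$ is a compact metric space of diameter $\delta\in(0,1]$, and $\mathcal F$ is the set of 1-Lipschitz functions. We put $\nu=1$. The space has *doubling constant* $\lambda$ if every open ball of radius $r\le\delta$ is covered by $\lambda$ open balls of radius $r/2$.
- **(H)** $\mathcal F$ is the unit ball of the Hölder space $C^\nu(\mathbb R^d)$, with $\nu>0$. The norm is the maximum of the sup norms of the derivatives up to order $\lceil\nu\rceil-1$ and the Hölder constants of the highest ones.
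- **(M)** $\mathcal F$ is the unit ball of the Matérn-$\nu$ reproducing kernel Hilbert space. Here $\|f\|^2=c_0\int(1+|\xi|^2)^s|\hat f(\xi)|^2d\xi$ with $s=\nu+d/2$, and $c_0$ makes the kernel equal to one on the diagonal.

In (H) and (M), $\mathcal X=[0,1]^d$ has the sup distance, $\delta=1$, and $|f|\le1$. Constants $c,C$ are universal in (L) and depend only on $d,\nu$ otherwise. Constants $C_\varepsilon$ may also depend on $\varepsilon$ and $\lambda$.

Write $\|f\|_h^2=\sum_i f(x_i)^2$. A set is *$r$-separated* if its points are at distance at least $r$ from each other. For $0<\Delta\le\delta/2$ define
$$z(x,\Delta)=\inf\{\|f\|_h: f\in\mathcal F,\ f(x)\ge\Delta\},\qquad \Psi(\Delta)=\sup_S\sum_{x\in S}e^{-z(x,\Delta)^2/2},$$
where $S$ ranges over $2\Delta^{1/\nu}$-separated subsets of $\mathcal X$. The *critical height* is
$$\Delta_n=\inf\{\Delta\in(0,\delta/2]:\ \Psi(\Delta)\le\max(1/2,n\Delta^2)\},$$
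with $\Delta_n=\delta/2$ if this set is empty. The function $z$ is finite, and $z(x,t\Delta)\ge t\,z(x,\Delta)$ for $t\ge1$. Thus $\Psi$ is nonincreasing.

In (L), $z(x,\Delta)$ is the $\|\cdot\|_h$-norm of the cone $(\Delta-\operatorname{dist}(x,\cdot))_+$. In (M), Lagrange duality gives $z(x,\Delta)^2=\sup_{\tau>0}\tau(\Delta^2/v_\tau(x)-1)$, where $v_\tau$ is the Gaussian process posterior variance given the history, computed with noise variance $\tau$.

**Theorem 1** *In (L), (H) and (M), for every history and every $n\ge1$,*
$$c\,n\Delta_n\le R_n^*\le C\,n\Delta_n .$$

**Theorem 2** *Consider (L) with doubling constant $\lambda$, or (M). For each $\varepsilon\in(0,1)$ there is $A$, depending only on $\varepsilon$ and on $\lambda$ or $(d,\nu)$, such that the following holds for every history, every $n$ and every $\Delta\in(0,\delta/2]$.*

*(a) If $\Psi(\Delta)\ge A\max(1,n\Delta^2)$, then $R_n^*\ge(1-\varepsilon)n\Delta$.*

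*(b) If $\Psi(\Delta)\le\max(1,n\Delta^2)/A$, and in (M) also $n\Delta^2\ge A$, then $R_n^*\le(1+\varepsilon)n\Delta$.*

Section 3 proves the lower bounds and Section 4 the upper bounds. It suffices to prove Theorem 2 with errors $O(\varepsilon)$ in place of $\varepsilon$.

**Corollary 3** *Fix a class as in Theorem 2. Take a sequence of histories and horizons with $\Delta_n\to0$ and $\inf_x z(x,\theta\Delta_n)\to\infty$ for some fixed $\theta\in(0,1)$. In (M), assume also $n\Delta_n^2\to\infty$. Then $R_n^*/(n\Delta_n)\to1$.*

**Proof** For fixed $\theta\le t_1<t_2$, the scaling inequality for $z$ gives $\Psi(t_2\Delta_n)/\Psi(t_1\Delta_n)\to0$. By the definition of $\Delta_n$, the ratio $\Psi(t\Delta_n)/\max(1,n\Delta_n^2)$ therefore tends to infinity for $\theta\le t<1$ and to zero for $t>1$. Apply Theorem 2. ∎

We use two facts about (H) and (M), both checked in the Appendix. Throughout, "polynomial" means a polynomial of degree at most $k=\lceil\nu+d/2\rceil$.

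- **(S)** $\|r^\nu u((\cdot-x)/r)\|\le\|u\|$ for $0<r\le1$.
- **(P)** On any cube of side $\ell\le1$, $f$ is uniformly within $C\ell^\nu\|f\|$ of a polynomial.

## 3 A Limit for Every Algorithm

A *needle of height $a$* is a function $g\in\mathcal F$ with $\max_{\mathcal X}g=\max_{\mathcal X}|g|=a$. Its support is $\{x\in\mathcal X:g(x)\ne0\}$.

**Lemma 4** *Let $g_1,\dots,g_M$ be needles of height $a>0$ with disjoint supports, and let $P=\sum_je^{-\|g_j\|_h^2/2}$.*

*(a) For $\varepsilon\in(0,1/4)$ there is $A_\varepsilon$, depending only on $\varepsilon$, such that $P\ge A_\varepsilon\max(1,na^2)$ implies $R_n^*\ge(1-4\varepsilon)na$.*

*(b) If $P\ge\kappa\max(1,na^2)$ with $\kappa\in(0,1]$, and each $g_j$ vanishes somewhere on $\mathcal X$, then $R_n^*\ge c_\kappa na$. Here $c_\kappa>0$ depends only on $\kappa$.*

**Proof** (a) Let $\mathbf P_j$ be the law of the experiment under $f=(1-\varepsilon)g_j$, and $\mathbf P_0$ its law under $f=0$. Put $u=\lceil\min(\varepsilon n,a^{-2})\rceil$. Let $E_j$ be the event that the support of $g_j$ is played at least $u$ times.

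Stop the experiment just before the reward of the $u$th such play is revealed. This determines $E_j$. Under $\mathbf P_j$, the log-likelihood ratio against $\mathbf P_0$ is $V/2+N$, where
$$V\le v_j:=(1-\varepsilon)^2\|g_j\|_h^2+1,\qquad \mathbf E_jN=0,\qquad \mathbf E_jN^2\le v_j.$$
By Chebyshev's inequality, with probability at least $1-\varepsilon$ it is at most
$$v_j/2+\sqrt{v_j/\varepsilon}\le(1+\varepsilon)v_j/2+1/(2\varepsilon^2)\le\|g_j\|_h^2/2+B,$$
where $B=1+1/(2\varepsilon^2)$. Hence
$$\mathbf P_j[E_j]\le\varepsilon+e^{B+\|g_j\|_h^2/2}\,\mathbf P_0[E_j].$$

The supports are disjoint, so $\sum_j\mathbf P_0[E_j]\le n/u\le\max(1,na^2)/\varepsilon$. Average the last display with weights $e^{-\|g_j\|_h^2/2}/P$. For $A_\varepsilon=e^B/\varepsilon^2$, some $j$ then has $\mathbf P_j[E_j]\le2\varepsilon$. Outside $E_j$, at least $(1-\varepsilon)n$ rounds each cost $(1-\varepsilon)a$. The regret is thus at least $(1-2\varepsilon)(1-\varepsilon)^2na$.

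(b) Put $A=A_{1/8}$ and $\gamma^2=\min(1/4,\kappa/A)$. The needles $\gamma g_j$ have total weight $P'\ge P\ge An\gamma^2a^2$. If $P'\ge A$, part (a) gives $R_n^*\ge\gamma na/2$.

Otherwise $na^2\le A/\kappa$. Also $P'\ge P\exp(\frac38\min_j\|g_j\|_h^2)$, so some needle $g$ has $\|g\|_h^2\le\frac83\ln(A/\kappa)$. Choose $\gamma'\in(0,1]$, depending only on $\kappa$, with $2\gamma'^2(\|g\|_h^2+na^2)\le1/2$. By Pinsker's inequality, the experiments under $\gamma'g$ and $-\gamma'g$ are within total variation $1/2$. The gaps of any arm under these two functions add up to $\gamma'(\max g-\min g)\ge\gamma'a$. Hence $R_n^*\ge\gamma'na/4$. ∎

For the smooth classes, counts determine $\Delta_n$ up to a constant. Partition $\mathcal X$ into $\lceil\Delta^{-1/\nu}\rceil^d$ equal cubes $Q$. Let $H(Q)$ count the historic points in $Q$, and put
$$\Psi_0(\Delta)=\sum_Qe^{-\Delta^2H(Q)}.$$

**Lemma 5** *In (H) and (M) there is $C_1$ such that $\Psi(\Delta)\le\Psi_0(\Delta/C_1)$ and $\Psi_0(\Delta)\le\Psi(\Delta/C_1)$ for all $\Delta\le1/2$. Thus replacing $\Psi$ by $\Psi_0$ changes $\Delta_n$ by at most a constant factor.*

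**Proof** For the second inequality, use (S) to place a smooth needle of height $\Delta/C_1$ inside each cube, with its peak at the centre. Its squared $\|\cdot\|_h$-norm is at most $\Delta^2H(Q)$. For large $C_1$ the centres are $2(\Delta/C_1)^{1/\nu}$-separated.

For the first inequality, use the partition for $\Delta/C_1$. Let $f\in\mathcal F$ have $f(x)\ge\Delta$, and take a cubic block of $B^d$ cubes containing $x$. By Markov's inequality for polynomials, we can fix $B$ so that every polynomial has modulus at least half its block maximum on some whole cube of the block. For $C_1$ large relative to $B^\nu$, the block fits in $\mathcal X$, and (P) approximates $f$ on it within $\Delta/10$. So $|f|\ge\Delta/3$ on some cube of the block, and
$$z(x,\Delta)^2\ge\tfrac19\Delta^2\min_{Q\subset\text{block}}H(Q).\tag{1}$$
For large $C_1$, the points of a $2\Delta^{1/\nu}$-separated set have disjoint blocks, and $1/18\ge C_1^{-2}$. Summing proves the claim. ∎

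The exact constant in (M) needs needles that lose almost no height. The next lemma is proved in the Appendix.

**Lemma 6** *In (M), for each $\varepsilon\in(0,1)$ there are $B$ and $\Delta_0>0$ with the following property. If $\Delta\le\Delta_0$, $x\in\mathcal X$, $f\in\mathcal F$ and $f(x)\ge\Delta$, then there is a needle $g$ of height $(1-\varepsilon)\Delta$, supported within distance $B\Delta^{1/\nu}$ of $x$, with $|g|\le|f|$.*

**Proof of the lower bound in Theorem 1** Let $\Delta<\Delta_n$, so that $\Psi(\Delta)>\frac12\max(1,n\Delta^2)$.

In (L), the cones of height $\Delta$ over a $2\Delta$-separated set are needles with disjoint supports. Each vanishes somewhere, because $\Delta\le\delta/2$. Apply Lemma 4(b) with $\kappa=1/2$.

In (H) and (M), take the needles from the proof of Lemma 5, for the partition at $\Delta/C_1$. They have height $\Delta/C_1^2$ and total weight at least $\Psi_0(\Delta/C_1)\ge\Psi(\Delta)$. Apply Lemma 4(b) again. In both cases let $\Delta\uparrow\Delta_n$. ∎

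**Proof of Theorem 2(a)** In (L), apply Lemma 4(a) to the cones.

In (M), $\Psi(\Delta)\le(1+\Delta^{-1/\nu})^d$, so a large $A$ forces $\Delta\le\Delta_0$. A $2\Delta^{1/\nu}$-separated set splits into at most $C_\varepsilon$ subsets that are $3B\Delta^{1/\nu}$-separated. Hence some $3B\Delta^{1/\nu}$-separated set has weight at least $\Psi(\Delta)/(2C_\varepsilon)$. At each of its points, apply Lemma 6 to a near-minimizer in the definition of $z$. The resulting needles have disjoint supports and total weight at least $\Psi(\Delta)/(4C_\varepsilon)$. Apply Lemma 4(a). ∎

## 4 Algorithms and Analysis

Our algorithms use the history once, to draw up a shortlist, and then run a bandit algorithm on that list. The list may contain *mixed arms*. A mixed arm is a distribution over $\mathcal X$, played by drawing a fresh point each time. Its rewards are $\sqrt2$-subgaussian. The *shortfall* of a list is $\max f$ minus the best listed mean.

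On $m$ arms with 1-subgaussian rewards, MOSS has regret at most $39\sqrt{mn}$ plus the sum of the gaps [19, Theorem 9.1]. Our gaps are at most 2, so after rescaling its regret is at most $C\sqrt{mn}$. The regret is zero when $m=1$. We also use $\mathbf E(Z-z)_+\le e^{-z^2/2}$ for standard normal $Z$ and $z\ge0$.

### 4.1 Lipschitz Rewards: Playing the Cone

**Algorithm 1** (parameters $\Delta,\eta>0$ and $z_0\ge1$)

1. Take a maximal $\eta\Delta$-separated set $S$. Put $z_x=z(x,\Delta)$, $P=\sum_{x\in S}e^{-z_x^2/2}$ and $m=\lceil P\rceil$.
2. List every $x\in S$ with $z_x<z_0$. Call these points *bare*.
3. For each other $x\in S$, let $p_x$ be the mixed arm that plays $x_i$ with probability $p_{x,i}$ proportional to $(\Delta-\operatorname{dist}(x,x_i))_+$. Give it the score
$$U_x=\sum_ip_{x,i}\big(Y_i+\operatorname{dist}(x,x_i)\big).$$
4. Add the $m$ mixed arms with the highest scores, or all of them if there are fewer. Run MOSS on the list.

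**Theorem 7** *In (L), Algorithm 1 has regret at most*
$$n\Delta\Big(1+\eta+\frac2{z_0}\Big)+C\sqrt{e^{z_0^2/2}Pn}\ \mathbf 1\{P>e^{-z_0^2/2}\}.$$

**Proof** Let $g_x=\sum_ip_{x,i}f(x_i)$ be the mean of $p_x$, and put $\sigma_x^2=\sum_ip_{x,i}^2$. With $w_i=(\Delta-\operatorname{dist}(x,x_i))_+$,
$$z_x\sigma_x=\frac{\sum_iw_i^2}{\sum_iw_i}=\Delta-\sum_ip_{x,i}\operatorname{dist}(x,x_i).$$
In particular $\sigma_x\le\Delta/z_0$. For a standard normal $Z_x$ we get
$$U_x=g_x+\Delta+\sigma_x(Z_x-z_x),\qquad U_x\ge f(x)+\sigma_xZ_x,\tag{2}$$
where the inequality uses the Lipschitz property.

Let $y\in S$ be within $\eta\Delta$ of a maximizer of $f$. If $y$ is bare or $p_y$ is listed, the shortfall is at most $(1+\eta)\Delta$. Otherwise $m$ listed arms have $U_x\ge U_y$. By (2), their average mean is at least
$$f(y)-\Delta-\sigma_y|Z_y|-\frac1m\sum_{x\text{ not bare}}\sigma_x(Z_x-z_x)_+.$$
The expected shortfall is therefore at most $\Delta(1+\eta+2/z_0)$.

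If $P\le e^{-z_0^2/2}$, no point is bare and the list has one arm. Otherwise it has at most $3e^{z_0^2/2}P$ arms. Add the regret of MOSS. ∎

For Theorem 1, take any $\Delta$ with $\Psi(\Delta)\le\max(1/2,n\Delta^2)$, and set $\eta=2$ and $z_0=1$. Then $P\le\Psi(\Delta)$. Since $e^{-1/2}>1/2$, the indicator is nonzero only if $P\le n\Delta^2$. The regret is thus at most $Cn\Delta$. If no such $\Delta$ exists, the trivial bound $n\delta$ suffices.

For Theorem 2(b), set $\eta=\varepsilon$ and $z_0=1/\varepsilon$. By doubling, each point of $S$ has at most $C_\varepsilon$ points of $S$ at distance less than $2\Delta$. Greedy colouring splits $S$ into at most $C_\varepsilon$ sets that are $2\Delta$-separated, so $P\le C_\varepsilon\Psi(\Delta)$. For large $A$, the last term in Theorem 7 vanishes if $n\Delta^2\le1$, and is at most $\varepsilon n\Delta$ otherwise.

### 4.2 Searching a List of Cubes

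In the smooth classes the list contains whole cubes, on each of which $f$ is nearly a polynomial. We need to search them without losing a logarithmic factor.

Suppose there are $m$ finite groups of possibly mixed arms, with means $f(a)\in[-1,1]$. Each arm has a known feature $\psi(a)\in\mathbb R^D$. Each group has an unknown $\vartheta$ with $|f(a)-\langle\vartheta,\psi(a)\rangle|\le\eta$ on that group, where $\eta$ is known.

**Algorithm 2** Put $\epsilon_j=2^{-j}$ and $s_0\equiv1$. Run phases $j=0,\dots,J$, where $J$ is the last index with $\epsilon_J\ge\max(\eta,\sqrt{m/n})$.

1. In each group choose arms $a_1,a_2,\dots$ whose vectors $\psi(a_i)/\sqrt{s_j(a_i)}$ form a basis of maximal volume for the span of the group's features. By Cramer's rule,
$$\psi(a)=\sum_i\mu_i(a)\psi(a_i),\qquad|\mu_i(a)|\le\sqrt{s_j(a)/s_j(a_i)}.$$
Play each $a_i$ for $\lceil1/(\epsilon_js_j(a_i))\rceil$ rounds, obtaining the average $\bar X_i$. Put $\tilde f_j(a)=\sum_i\mu_i(a)\bar X_i$.
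2. In each group nominate a maximizer of $\tilde f_j-s_j/8$. Run MOSS on the nominees for $\lceil m/\epsilon_j^2\rceil$ rounds, or for $n$ rounds if $j=J$. Let $M_j$ be its average reward.
3. Put $s_{j+1}(a)=\epsilon_{j+1}+\big(M_j-\tilde f_j(a)+s_j(a)/8\big)_+$.

**Theorem 8** *Stopped after $n$ rounds, Algorithm 2 has regret at most $C_D(\sqrt{mn}+n\eta)$ against the best listed arm.*

**Proof** Constants here depend only on $D$. The claim is trivial if $\max(\eta,\sqrt{m/n})>1$. We bound the regret of the full run, since stopping early only removes nonnegative terms. Let $a^*$ be the best arm, with mean $f^*$.

The average $\bar X_i$ has conditional variance at most $2\epsilon_js_j(a_i)$, and $\eta\le\epsilon_j\le s_j$. So in each group and phase there is a random variable $W$ with $\mathbf EW\le C$ such that, for all arms $a$ of the group,
$$|\tilde f_j(a)-f(a)|\le\sqrt{W\epsilon_js_j(a)/2}\le s_j(a)/8+W\epsilon_j.\tag{3}$$

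The noise in $M_j$ has expected modulus at most $C\epsilon_j$ for $j<J$, so $\mathbf E(M_j-f^*)_+\le C\epsilon_j$. By (3),
$$s_{j+1}(a^*)\le\epsilon_{j+1}+(M_j-f^*)_++s_j(a^*)/4+W\epsilon_j .$$
Induction gives $\mathbf Es_j(a^*)\le C\epsilon_j$. By (3) again, the nominee of the group of $a^*$ has gap at most $s_j(a^*)/4+2W\epsilon_j$. For $j<J$, Step 2 therefore costs at most $Cm/\epsilon_j$, and $\mathbf E|M_j-f^*|\le C\epsilon_j$. In the last phase it costs at most $C(n\epsilon_J+\sqrt{mn})$.

Inequality (3) also gives, for every arm,
$$f^*-f(a)\le s_{j+1}(a)+|M_j-f^*|+W\epsilon_j\le s_{j+1}(a)\Big(1+\frac{|M_j-f^*|+W\epsilon_j}{\epsilon_{j+1}}\Big).$$
The last bracket has bounded expectation, and rounding up costs at most 2 per basis arm. So Step 1 of phase $j+1$ costs at most $C/\epsilon_{j+1}$ per group. In phase 0 it costs at most $2D$ per group. The total is at most $C(m/\epsilon_J+n\epsilon_J+\sqrt{mn})$, which proves the claim. ∎

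### 4.3 Smooth Rewards: A Capped Shortlist

Fix $\Delta$ and $\varepsilon\in(0,1]$, and put $z_0=1/\varepsilon$. We first build estimators from the history.

**Cubes and nodes.** By (P), partition $\mathcal X$ into equal cubes $Q$ of side comparable to $(\varepsilon\Delta)^{1/\nu}$, on which every $f$ is within $\varepsilon\Delta\|f\|$ of a polynomial. Give each cube a grid of $N$ *nodes*, so fine that the maximum modulus of any polynomial on $Q$ is at most $1+\varepsilon$ times its maximum modulus on the nodes. By Markov's inequality we can take $N\le C_\varepsilon$.

By the Hahn–Banach theorem, each $x\in Q$ has weights $w_y(x)$ on the nodes that reproduce polynomials and satisfy $\sum_y|w_y(x)|\le1+\varepsilon$. Hence
$$\Big|f(x)-\sum_yw_y(x)f(y)\Big|\le3\varepsilon\Delta\|f\|.\tag{4}$$

Let $z_Q$ be the minimum of $z(y,\Delta)$ over the nodes of $Q$. Colouring the cubes so that cubes of one colour are $2\Delta^{1/\nu}$ apart shows that
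$$P:=\sum_Qe^{-z_Q^2/2}\le C_\varepsilon\Psi(\Delta).$$
Call $Q$ *bare* if $z_Q<z_0$. There are at most $e^{z_0^2/2}P$ bare cubes.

**Estimators.** Let $y$ be a node of a cube that is not bare. The definition of $z$ gives $|f(y)|\le\Delta\max(\|f\|,\|f\|_h/z_Q)$ for every $f$ of finite norm. By the Hahn–Banach theorem there is $v_y\in\mathbb R^H$ with
$$\Big|f(y)-\sum_iv_{y,i}f(x_i)\Big|\le\beta_y\|f\|,\qquad\beta_y:=\Delta-z_Q|v_y|_2\ge0.$$
The noise $\xi^y=\sum_iv_{y,i}\xi_i$ is Gaussian with standard deviation $(\Delta-\beta_y)/z_Q$.

For $x\in Q$ define
$$\tilde f(x)=\sum_yw_y(x)\sum_iv_{y,i}Y_i=f(x)-r_x(f)+\zeta_x,\qquad\zeta_x=\sum_yw_y(x)\xi^y.$$
By (4), the linear functional $r_x$ has norm at most
$$b_x:=3\varepsilon\Delta+\sum_y|w_y(x)|\beta_y\le5\Delta.$$
With $e_Q=2\sum_y(|\xi^y|-\Delta+\beta_y)_+$, we have for all $x\in Q$
$$|\zeta_x|\le(1+4\varepsilon)\Delta-b_x+e_Q,\qquad\mathbf E|\zeta_x|\le2\varepsilon\Delta,\qquad\mathbf Ee_Q\le4N\varepsilon\Delta\,e^{-z_Q^2/2}.\tag{5}$$

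The class $\mathcal F$ is equicontinuous. We therefore restrict play to a finite set $\mathcal X_0$ with $\max_{\mathcal X_0}f\ge\max_{\mathcal X}f-\varepsilon\Delta$ for all $f\in\mathcal F$, and assign each of its points to one cube. For a distribution $p$ on $\mathcal X_0$, write $f_p,\tilde f_p,r_p,\zeta_p$ for the $p$-averages.

**Algorithm 3** Put $m=\lceil4NP\rceil$.

1. List all bare cubes.
2. For each integer $j\ge1$, let $G_j$ be the set of remaining points with $(j-1)\varepsilon\Delta<b_x\le j\varepsilon\Delta$. If $G_j$ meets fewer than $m$ cubes, list those cubes. Otherwise, with $b=j\varepsilon\Delta$, maximize
$$\tilde f_p-\frac{\|r_p\|^2}{2b}$$
over distributions $p$ on $G_j$ with $p(Q)\le1/m$ for every cube. List the mixed arm $p$ and every cube with $p(Q)=1/m$. In (H), omit the quadratic term.
3. Run Algorithm 2 with $\eta=\varepsilon\Delta$. Each listed cube is a group with monomial features, and each mixed arm is a group of its own.

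The cap stops a few lucky cubes from dominating the mixture. The quadratic term makes us pay for the bias once, although two arms are being compared.

**Theorem 9** *The regret of Algorithm 3 is at most*
$$(\rho+C\varepsilon)\,n\Delta+C_\varepsilon\sqrt{n(1+\Psi(\Delta))},$$
*where $\rho=1$ in (M) and $\rho=2$ in (H).*

**Proof** Let $x$ maximize $f$ over $\mathcal X_0$. If its cube is listed, the shortfall is at most $\varepsilon\Delta$. Otherwise $x$ lies in some $G_j$ for which $p$ was computed, and its cube is below the cap. A small step from $p$ towards the point mass at $x$ is then feasible.

In (M), identify functionals with vectors. Optimality of $p$ gives $\tilde f(x)-\tilde f_p\le\langle r_p,r_x-r_p\rangle/b$. Using $\|r_x-r_p\|\le b/2+\|r_x-r_p\|^2/(2b)$, we obtain
$$\tilde f(x)-\tilde f_p+\|r_x-r_p\|\le\frac b2+\frac{\|r_x\|^2-\|r_p\|^2}{2b}\le b.$$
In (H), optimality gives $\tilde f(x)\le\tilde f_p$, so the same left side is at most $2b$. In both cases
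$$f(x)-f_p\le\rho b+|\zeta_x|+\zeta_p .$$

By (5), the definition of $G_j$ and the cap,
$$\zeta_p\le(1+5\varepsilon)\Delta-b+\frac1m\sum_Qe_Q .$$
Also $b\le(1+5\varepsilon)\Delta$, and $\mathbf E\sum_Qe_Q\le m\varepsilon\Delta$. The expected shortfall is therefore at most $(\rho+C\varepsilon)\Delta$.

At most $6/\varepsilon$ of the sets $G_j$ are nonempty, so the list has at most $e^{z_0^2/2}P+6(m+1)/\varepsilon\le C_\varepsilon(1+\Psi(\Delta))$ groups. The feature dimension depends only on $d$ and $\nu$. Apply Theorem 8, conditionally on the history. ∎

Theorem 2(b) for (M) follows, because its hypotheses give $1+\Psi(\Delta)\le2n\Delta^2/A$.

For Theorem 1, take $\varepsilon=1$ and any $\Delta$ with $\Psi(\Delta)\le\max(1/2,n\Delta^2)$. If there is none, the trivial bound $2n$ suffices. If $n\Delta^2\ge1/2$, Theorem 9 gives regret at most $Cn\Delta$.

If $n\Delta^2<1/2$, then $\Psi(\Delta)\le1/2<e^{-1/2}$, so no cube is bare and $P\le C$. In this case play a maximizer of $\tilde f$ in every round. By (5), the expected gap is at most $C\Delta+\mathbf E\sum_Qe_Q\le C\Delta$. This completes the proofs of Theorems 1 and 2.

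## 5 Examples

### 5.1 How much history is needed?

**Corollary 10** *In (H) and (M), let $L=1+\ln\min\{1+H/n,\ (n+H)^{d/(2\nu+d)}\}$. Every history of size $H$ has*
$$R_n^*\ge c\,n\Big(\frac L{n+H}\Big)^{\nu/(2\nu+d)}.$$
*The empty history and regular grids attain this bound up to a constant factor.*

**Proof** Put $q=2+d/\nu$. Jensen's inequality gives $\Psi_0(\Delta)\ge\Delta^{-d/\nu}e^{-H\Delta^q}$ for every history. For a grid, each cube holds at least $cH\Delta^{d/\nu}-1$ points, so $\Psi_0(\Delta)\le C\Delta^{-d/\nu}e^{-cH\Delta^q}$.

Substitute $\Delta^q=tL/(n+H)$. Then $\Delta^{-d/\nu}/\max(1,n\Delta^2)$ lies between $e^{L-1}(tL)^{-1}$ and $e^{L-1}(tL)^{-d/(2\nu+d)}$. Thus $\Psi_0(\Delta)/\max(1,n\Delta^2)$ exceeds 1 for a small constant $t$. For a grid it is below $1/2$ for a large constant $t$: use the exponential factor if $H\ge n$, and $L\le2$ otherwise. Apply Lemma 5 and Theorem 1. ∎

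For $H\le n$ the regret is of order $n^{(\nu+d)/(2\nu+d)}$, the same as with no history. Constant worst-case regret takes order $n^{2+d/\nu}\log n$ observations.

By (1), grids satisfy the hypotheses of Corollary 3 in (M) whenever $H/n\to\infty$ and $H\le n^{1+\gamma}$ for a fixed $\gamma<d/(2\nu)$.

### 5.2 What is the exact rate?

**Corollary 11** *Consider (L) on the torus $\mathbb R^d/\mathbb Z^d$ with the sup distance. Let the history be a regular grid, and let $H/n\to\infty$. Then*
$$R_n^*=(1+o(1))\,n\left(\frac{(d+1)(d+2)}{2^d}\cdot\frac{\ln\min\{H/n,\ H^{d/(d+2)}\}}H\right)^{1/(d+2)}.$$
*No other history of size $H$ has an asymptotically smaller minimax regret.*

**Proof** Write $c_d=(d+1)(d+2)/2^d$, and let $L$ be the logarithm in the display. The squared cone of height $\Delta$ has integral $2\Delta^{d+2}/c_d$. Take $\Delta^{d+2}=tc_dL/H$ with $t>0$ fixed. The grid spacing is $o(\Delta)$, so $z(x,\Delta)^2/2=(t+o(1))L$ uniformly in $x$. It follows that
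$$\Psi(\Delta)/\max(1,n\Delta^2)=e^{(1-t+o(1))L}.$$
Apply Theorem 2 with $t<1$ and with $t>1$.

For any other history, shift a separated set of order $\Delta^{-d}$ points uniformly at random. Each point then has $\mathbf E\,z^2/2=tL$. Jensen's inequality gives the same lower bound on $\Psi$. ∎

The naive rule of [1] commits to one arm using the history alone. Any such rule has worst-case regret at least $nR_1^*$. For $H$ near $n\ln n$, Corollary 11 shows that this exceeds $R_n^*$ by an unbounded factor.

### 5.3 How does the location of the history matter?

In (H) and (M), suppose the history avoids a cube of side $t$. Counting the empty cubes in $\Psi_0$ gives
$$R_n^*\ge c\,n\min\{t^\nu,\ (t^d/n)^{\nu/(2\nu+d)}\},$$
however much data lies elsewhere. A fixed hole thus leaves the exponent of $n$ unchanged.

The setting of [1], with Gaussian rewards, is (L) with $K$ points at mutual distance one. Here $\lambda=1$ and $\Psi(\Delta)=\sum_je^{-H_j\Delta^2/2}$, where $H_j$ counts the historic pulls of arm $j$. Theorems 1 and 2 therefore hold with constants that do not depend on $K$.

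## 6 Discussion

Counts per cube determine the order of the regret in the smooth classes. The exact constant in (M) is expressed through the finer information in $z$.

We have not found the exact constant for (H), for (M) with bounded $n\Delta_n^2$, or in the regime where the online data matter as much as the history. Our algorithms use the horizon and the class, and we make no claim about their running time. The proofs also need the historic locations to be chosen independently of the noise.

## 7 Conclusions

For Lipschitz, Hölder and Matérn rewards with Gaussian noise, one function $\Psi$ of a fixed history determines the minimax regret up to a constant at every horizon. Under the conditions of Corollary 3 it determines the constant too. In these classes it is minimax optimal, in the same senses, to use the history only for drawing up a shortlist. Unknown smoothness and adaptively collected histories are natural next cases.

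## A Appendix: Facts (S) and (P), and Proof of Lemma 6

In (H), fact (S) follows from the chain rule and (P) from Taylor's theorem. In (M), the squared norm on the left of (S) equals $c_0\int(r^2+|\xi|^2)^s|\hat u|^2$, which proves (S).

**Splitting by frequency.** Consider (M), and let $\|f\|\le1$. For $0<r\le1$ put $F(y)=r^{-\nu}f(x+ry)$. Then
$$c_0\int|\xi|^{2s}|\hat F|^2=c_0\int|\xi|^{2s}|\hat f|^2\le1.$$
For $T\ge1$, write $F=F_{\rm lo}+F_{\rm mid}+F_{\rm hi}$, keeping the frequencies $|\xi|<1/T$, $1/T\le|\xi|<T$ and $|\xi|\ge T$ respectively. Let $\omega\le1$ be the contribution of the middle band to the integral above. The Cauchy–Schwarz inequality gives three bounds:

- $\sup|F_{\rm hi}|\le CT^{-\nu}$;
- all derivatives of $F_{\rm mid}$ of order at most $k+1$ are bounded by $C_T\sqrt\omega$;
- all derivatives of $F_{\rm lo}$ of order $k+1$ are bounded by $CT^{-(k+1-\nu)}\le C/T$.

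Let $p$ be the Taylor polynomial of $F_{\rm lo}$ at zero, of degree $k$. On $[-2,2]^d$, the function $R=F-p-F_{\rm hi}$ and its derivatives up to order $k+1$ are bounded by $C/T+C_T\sqrt\omega$. Taking $T=1$ proves (P).

**Proof of Lemma 6** Fix a smooth function $\varphi$ with $0\le\varphi\le1$, equal to one on $[-1,1]^d$ and supported in $[-2,2]^d$. The standard commutator estimate [20, Chapter 6] states that
$$\|\varphi u\|\le\|u\|+C\|u\|_{s-1},$$
where $\|\cdot\|_{s-1}$ is the same norm with $s-1$ in place of $s$. We have $\|F_{\rm hi}\|\le(1+T^{-2})^{s/2}$ and $\|F_{\rm hi}\|_{s-1}\le\|F_{\rm hi}\|/T$. So $\|\varphi F_{\rm hi}\|\le1+C/T$. Since $k+1\ge s$, also $\|\varphi R\|\le C/T+C_T\sqrt\omega$.

Fix $\eta\in(0,1)$, and consider the radii $r=(\Delta/\eta)^{1/\nu}T^{2j}$ for $0\le j<J$. Their middle bands correspond to disjoint sets of frequencies of $f$. One of these radii therefore has $\omega\le1/J$. Choose first $T$ and then $J$ large in terms of $\eta$, and take $\Delta_0$ so small that all the radii are at most $1/2$. At the selected radius,
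$$\sup_{[-2,2]^d}|F-p|\le\eta,\qquad\|\varphi(F-p)\|\le1+\eta .$$

Let $u=\varphi((\cdot-x)/r)\,f$ and $a=\max_{\mathcal X}|u|$, so that $a\ge\Delta$. The set $\{y\in[-1,1]^d:x+ry\in\mathcal X\}$ contains a unit cube with a vertex at zero. On that cube, $|p|\le ar^{-\nu}+\eta$. All norms on polynomials are equivalent, so $\|\varphi p\|\le C(ar^{-\nu}+\eta)$. By (S),
$$\Big\|\frac\Delta a\,u\Big\|\le\frac\Delta a\,\|\varphi F\|\le1+C\eta+C\Delta r^{-\nu}\le1+2C\eta .$$
The constant $C$ does not depend on $\eta$. Choose $\eta$ with $(1-\varepsilon)(1+2C\eta)\le1$. Then, for a suitable sign, $g=\pm(1-\varepsilon)(\Delta/a)u$ is a needle of height $(1-\varepsilon)\Delta$ with $|g|\le|f|$. Its support lies within distance $2r\le B\Delta^{1/\nu}$ of $x$, where $B=2\eta^{-1/\nu}T^{2J}$. ∎
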